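\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\claw}{\stackrel{\mathcal D}{\longrightarrow}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title[Exact risk of a subsampling estimator]{The Exact Asymptotic Risk of a Subsampling Estimator for Partial Sums of Dependent Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling, Fried, Sharipov, Vogel and Wornowizki showed that the mean of absolute block sums gives an $L_2$-consistent estimator of the limit standard deviation $\sigma$ for functionals of strongly mixing processes. Under a weaker mixing condition, and for the same block lengths, we obtain the asymptotic distribution of this estimator and an asymptotically exact decomposition of its mean squared error. Under fast polynomial decay of dependence we also determine the bias. With more than four moments we find its term of order $1/l$, where $l$ is the block length, without any Markov, smoothness or non-lattice assumption. This gives the mean squared error $O(n^{-2/3})$ with its constant, and the optimal block length. With $2+\delta\le4$ moments the critical exponent is $\delta/(1+\delta)$ instead of $2/3$. The exact results extend to the estimator based on ranks.
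\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $(X_i)$ be a stationary process with mean $\mu$ for which $n^{-1/2}\sum_{i=1}^n(X_i-\mu)$ is asymptotically normal with variance
\[
 \sigma^2=\sum_{j\in\Z}\gamma_j,\qquad \gamma_j=\Cov(X_0,X_j).
\]
Inference about $\mu$ requires an estimate of $\sigma$. Cut the sample $X_1,\dots,X_n$ into $k=[n/l]$ consecutive blocks of length $l=l_n$, with sums $S_1(l),\dots,S_k(l)$, and write $\bar X_n$ for the sample mean. This paper is about the estimator
\[
 \hat B_n=\frac1k\sqrt{\frac\pi2}\sum_{i=1}^k\frac{|S_i(l)-l\bar X_n|}{\sqrt l},
\]
whose population counterpart is
\[
 \sigma_l=\sqrt{\frac\pi2}\,\frac{E|S_1(l)-l\mu|}{\sqrt l}.
\]
We call the block lengths \emph{admissible} if $l_n\to\infty$ and $l_n=o(n)$.

For squared block sums, the mean squared error and the choice of $l$ were analysed by \citet{carlstein}. There the leading bias can be read off from the covariances. Absolute block sums were studied by \citet{ps} under $\rho$-mixing, including asymptotic normality for overlapping blocks, and by \citet{djl} under other weak dependence conditions. \citet{dfsvw} proved that $\hat B_n\to\sigma$ in $L_2$ for functionals of strongly mixing processes, without a rate. For a variant of $\hat B_n$ and absolutely regular data, \citet[Proposition 2.7]{swfd} obtained a rate in probability, which is slower than $n^{-1/4}$.

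The obstacle to a sharp result is the bias $\sigma_l-\sigma$, because $|x|$ is not smooth. Mean central limit theorems such as those of \citet{dr} bound it by $O(l^{-1/2})$. For independent summands, expansions of absolute moments go back to \citet{vonbahr}. Edgeworth expansions for dependent summands are available under additional structure: approximate Markov and conditional Cram\'er conditions in \citet{gh}, spectral assumptions in \citet{fl}, and independent innovations in \citet{jwz}. We compute the bias from moment, mixing and approximation conditions alone.

Let $(Y_j)_{j\in\Z}$ be a stationary process, realized as the coordinate process on $\R^\Z$ with shift $T$. Suppose that $X_i=X_0\circ T^i$ for a measurable function $X_0$. With $\F_i^j=\sigma(Y_i,\dots,Y_j)$ and a given $\delta>0$, put
\begin{gather*}
 \alpha_s=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\F_{-\infty}^0,\ B\in\F_s^\infty\},\\
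 \psi_s=E|X_0-E(X_0|\F_{-s}^s)|^{\frac{2+\delta}{1+\delta}},\qquad
 \phi_s=E|X_0-E(X_0|\F_{-s}^s)|.
\end{gather*}
Throughout, $\tau^2=(\pi/2-1)\sigma^2$.

\begin{theorem}\label{th:1}
Assume that $E|X_0|^{2+\delta}<\infty$ and
\begin{equation}\label{eq:I}
 \sum_s\alpha_s^{\frac\delta{2+\delta}}<\infty,\qquad \sum_s\psi_s^{\frac{1+\delta}{2+\delta}}<\infty .
\end{equation}
Then $\hat B_n\to\sigma$ in $L_2$ for all admissible block lengths. If $\sigma>0$, then moreover
\begin{gather}
 \sqrt{n/l}\,(\hat B_n-\sigma_l)\claw N(0,\tau^2),\label{eq:clt}\\
 E(\hat B_n-\sigma)^2=(1+o(1))\big((\sigma_l-\sigma)^2+\tau^2l/n\big).\label{eq:mse}
\end{gather}
\end{theorem}

This contains Theorem 1.1 of \citet{dfsvw}. Their moment and approximation conditions are the same, but they need $\alpha_s=O(s^{-b})$ with $b>(2+\delta)^2/\delta$, whereas $b>(2+\delta)/\delta$ is enough here.

Our main result describes the remaining term $\sigma_l-\sigma$. Define
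\[
 \Gamma=\sum_{j\in\Z}|j|\gamma_j,\qquad
 \kappa_r=\sum_{i_2,\dots,i_r\in\Z}\cum(X_0,X_{i_2},\dots,X_{i_r})\quad(r=3,4).
\]
Lattice effects are described, as in \citet{guivarch}, by the group $G$ of all $t\in\R$ for which
\begin{equation}\label{eq:eigen}
 e^{it(X_1-\mu)}\,h_t\circ T=e^{i\lambda_t}h_t\quad\text{a.s.}
\end{equation}
has a solution with $\lambda_t\in\R$ and $h_t$ measurable, $|h_t|=1$. Under the assumptions below, $G$ is discrete, and $e^{i\lambda_t}$ and $|Eh_t|$ depend only on $t$. Set
\[
 \beta=-\frac{\Gamma}{2\sigma}-\frac{\kappa_4}{24\sigma^3}+\frac{\kappa_3^2}{24\sigma^5},\qquad
 \beta_l=\beta-\frac2\sigma\sum_{t\in G,\,t>0}\frac{|Eh_t|^2\cos(l\lambda_t)}{t^2}.
\]

\begin{theorem}\label{th:2}
Assume that $E|X_0|^{2+\delta}<\infty$, $\sigma>0$ and $\alpha_s+\phi_s=O(s^{-a})$.

\noindent{\rm(i)} If $0<\delta\le2$ and $a\ge500/\delta$, then $\sigma_l-\sigma=O(l^{-\delta/2+25/a})$.

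\noindent{\rm(ii)} If $2<\delta\le3$ and $a\ge250/(\delta-2)$, then
\[
 \sigma_l=\sigma+\frac{\beta_l}{l}+o\Big(\frac1l\Big),
\]
and for all admissible block lengths
\begin{equation}\label{eq:exact}
 E(\hat B_n-\sigma)^2=\frac{\beta_l^2}{l^2}+\frac{\tau^2l}{n}+o\Big(\frac1{l^2}+\frac ln\Big).
\end{equation}
\end{theorem}

In case (ii) the mean squared error is thus $O(n^{-2/3})$ for $l\asymp n^{1/3}$, and \eqref{eq:clt} holds with $\sigma$ in place of $\sigma_l$ whenever $l/n^{1/3}\to\infty$. If $G=\{0\}$ and $\beta\ne0$, the asymptotically best admissible block length and its risk are
\begin{equation}\label{eq:opt}
 l_n^*\sim\Big(\frac{2\beta^2n}{\tau^2}\Big)^{1/3},\qquad
 E(\hat B_n-\sigma)^2\sim3\Big(\frac{|\beta|\tau^2}{2n}\Big)^{2/3}.
\end{equation}
In case (i), the choice $l\asymp n^{1/(1+\delta)}$ gives the risk $O(n^{-\delta/(1+\delta)+50/a})$. Section 2 shows that the exponents $\delta/2$ and $\delta/(1+\delta)$ cannot be increased. The decay required in Theorem~\ref{th:2} is much faster than \eqref{eq:I}, and the numerical constants are not optimized. Exponential decay permits every value of $a$.

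Rank procedures, such as the test of \citet{df}, involve the limit variance $\sigma_F^2$ of the process $(F(X_i))$, where $F$ is the distribution function of $X_0$. Let $D_n$ be the statistic $\hat B_n$ computed from the $F(X_i)$. Let $\hat D_n$ be the same statistic computed from the $\hat F_n(X_i)$, where $\hat F_n$ is the empirical distribution function. \citet{dfsvw} proved consistency of $\hat D_n$. Under faster decay than theirs we obtain its exact asymptotic risk.

\begin{theorem}\label{th:3}
Assume that $E|X_0|<\infty$, $F$ is Lipschitz continuous, $\sigma_F>0$ and $\alpha_s+\phi_s=O(s^{-250})$. For admissible block lengths with $l_n\ge n^{1/25}$, the statements \eqref{eq:clt} and \eqref{eq:exact} hold for $\hat D_n$, with $\sigma,\sigma_l,\tau,\beta_l$ computed from the process $(F(X_i))$.
\end{theorem}

\section{Examples}

\paragraph{Linear processes}
Let $X_i=\sum_jc_jY_{i-j}$, where the $Y_j$ are i.i.d.\ and non-degenerate with a moment of order greater than four, the $c_j$ decay exponentially, and $c=\sum c_j\ne0$. Theorem~\ref{th:2}(ii) applies, with $\kappa_r=c^r\cum_r(Y_0)$.

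Let $t\in G$, and approximate $h_t$ in $L_1$, to within $1/4$, by a function of finitely many $Y_j$ that is bounded by one. Iterating \eqref{eq:eigen} gives, for large $n$,
\[
 1=\big|E[\bar h_t\,e^{it(X_1+\dots+X_n)}\,h_t\circ T^n]\big|
 \le\tfrac12+\prod_{n/3\le j\le2n/3}|Ee^{itc_{n,j}Y_0}|,
\]
where $c_{n,j}=\sum_{i=1}^nc_{i-j}\to c$ uniformly in these $j$. Hence $|Ee^{itcY_0}|=1$. For non-lattice innovations with skewness $g_1$ and excess kurtosis $g_2$, we conclude that $G=\{0\}$ and
\[
 \frac\beta\sigma=-\frac\Gamma{2\sigma^2}-\frac{g_2-g_1^2}{24}.
\]

\paragraph{Choice of the block length}
For an AR(1) process with coefficient $\rho\neq0$ we have $\Gamma/\sigma^2=2\rho/(1-\rho^2)$, and Carlstein's rule is $l_n^C=(\Gamma^2n/\sigma^4)^{1/3}$. If $l_n^*/l_n^C\to x>0$, then using $l_n^C$ multiplies the optimal risk of $\hat B_n$ by $(x^2+2/x)/3$ in the limit. Table~\ref{tab} evaluates these formulas. For Gaussian data $x=(\pi-2)^{-1/3}$ and the loss is negligible, in agreement with the Gaussian simulations of \citet{dfsvw}. For other innovations the loss can be substantial.

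\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
innovations & $\rho$ & $x$ & risk ratio\\ \hline
Gaussian & any $\rho\ne0$ & 0.96 & 1.002\\
Laplace & $0.1$ & 1.64 & 1.30\\
Laplace & $-0.1$ & 0.37 & 1.86\\ \hline
\end{tabular}
\caption{Carlstein's rule compared with \eqref{eq:opt}.}\label{tab}
\end{table}

\paragraph{Lattice data}
For independent symmetric signs, $G=\pi\Z$, $h_t=1$, $\lambda_t=t$ and $\beta=1/12$. Thus $\beta_l=-(-1)^l/4$, as Stirling's formula confirms. The sum over $G$ therefore cannot be omitted.

\paragraph{Heavy tails}
Let the $X_i$ be i.i.d.\ with a symmetric density and variance one, and let $P(|X_0|>x)$ be proportional to $x^{-r}$ for large $x$, where $2<r<4$. Then $Ee^{itX_0}=\exp(-t^2/2+(c_1+o(1))|t|^r)$ as $t\to0$, with $c_1>0$. Outside any neighbourhood of zero the modulus is bounded away from one. Formula \eqref{eq:fourier} below and dominated convergence give $\sigma_l-1\sim-c_2l^{1-r/2}$ with $c_2>0$. By \eqref{eq:mse}, the best risk has exact order $n^{-(r-2)/(r-1)}$. Letting $r\downarrow2+\delta$ proves the sharpness claimed above for $\delta<2$. For $\delta=2$ it follows from part (ii).

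\section{Proofs}

We assume $\mu=0$ and put $p=2+\delta$. We write $S_{i,j}=X_{i+1}+\dots+X_j$, and $S_j=S_{0,j}$, $S_{-j}=-S_{-j,0}$ for $j\ge0$. Constants $c,C>0$ may change from line to line. We begin with the case of a known mean. Let $Z_i=S_i(l)/\sqrt l$ and $Z\sim N(0,\sigma^2)$.

\begin{proposition}\label{pr:known}
Under the assumptions of Theorem~\ref{th:1} with $\sigma>0$, every Lipschitz function $g$ satisfies $Eg(Z_1)\to Eg(Z)$ and $k^{-1}\Var\sum_{i\le k}g(Z_i)\to\Var g(Z)$. Moreover,
\[
 k^{-1/2}\sum_{i\le k}(|Z_i|-E|Z_i|)\claw N(0,\Var|Z|).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{le:il}, $Z_1\claw Z$ and $EZ_1^2\to EZ^2$. So $Z_1^2$ is uniformly integrable, and the first two moments of $g(Z_1)$ converge to those of $g(Z)$.

Let $p'=p/(p-1)$, $X_j^{(r)}=E(X_j|\F_{j-r}^{j+r})$ and
\[
 \theta_s=\alpha_s^{\delta/p}+\min_{r\le s}\|X_0-X_0^{(r)}\|_{p'}.
\]
This sequence is non-increasing and summable, so $s\theta_s\to0$. Conditional expectation is a contraction, whence $\|X_0^{(l)}-X_0^{(r\wedge l)}\|_{p'}\le\|X_0-X_0^{(r)}\|_{p'}$. If $\tilde Z_i$ is formed like $Z_i$ from the $X_j^{(l)}$, it follows that $\|Z_1-\tilde Z_1\|_{p'}\le2\sqrt l\,\theta_l\to0$.

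For a Lipschitz function $g$ on $\R^2$ and an interval $I$ of at most $l$ integers, let $\xi_I=g(l^{-1/2}\sum_IX_j,\,l^{-1/2}\sum_IX_j^{(l)})$. If two such intervals are at distance at least $3s$, then
\begin{equation}\label{eq:covblock}
 |\Cov(\xi_I,\xi_J)|\le Cl\theta_s.
\end{equation}
To see this, assume $g(0)=0$ and replace $X_j$, $X_j^{(l)}$ by $X_j^{(r)}$, $X_j^{(r\wedge l)}$, where $r$ attains the minimum in $\theta_s$. This changes $\xi_I$ and $\xi_J$ by $O(\sqrt l\,\theta_s)$ in $L_{p'}$, and the old and new variables are $O(\sqrt l)$ in $L_p$. H\"older's inequality and Lemma~\ref{le:cov} give \eqref{eq:covblock}.

Monotonicity and summability imply $l\sum_{j\ge1}\theta_{[jl/3]}\to0$. For $\xi_i=g(Z_i,\tilde Z_i)$ we therefore get
\begin{equation}\label{eq:varsum}
 k^{-1}\Var\sum_{i\le k}\xi_i=\Var\xi_1+2(1-1/k)\Cov(\xi_1,\xi_2)+o(1).
\end{equation}
Deleting the last $[\eta l]$ terms from the first block changes $Z_1$ by $O(\sqrt\eta)$ in $L_2$. Applying \eqref{eq:covblock} and letting $\eta\to0$ shows that $\Cov(g(Z_1),g(Z_2))\to0$ for Lipschitz $g$ on $\R$. The assertion on variances follows.

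Now fix $K>0$ and let $\xi_i=\min(|\tilde Z_i|,K)$. The mixing coefficient of this sequence at lag $j\ge4$ is at most $\alpha_{j-3}$. Since $\xi_1-\min(|Z_1|,K)\to0$ in $L_2$, the expression \eqref{eq:varsum} tends to $\Var\min(|Z|,K)>0$. Lemma~\ref{le:rio} gives the central limit theorem for the $\xi_i$. By \eqref{eq:varsum} again,
\[
 \limsup_n k^{-1}\Var\sum_{i\le k}(|Z_i|-\xi_i)\le3E(|Z|-K)_+^2,
\]
and we let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Let $x_n=\sqrt l\,\bar X_n$. If $\sigma=0$, then $\|\hat B_n\|_2\le\sqrt{\pi/2}\,(\|Z_1\|_2+\|x_n\|_2)\to0$.

Let $\sigma>0$. We remove the sample mean by the usual argument for the mean absolute deviation; compare \citet{segers}. If $H_n$ is the empirical distribution function of $Z_1,\dots,Z_k$, then $x\mapsto k^{-1}\sum|Z_i-x|$ has right derivative $2H_n(x)-1$. Hence
\[
 k^{-1/2}\Big|\sum_{i\le k}(|Z_i-x_n|-|Z_i|)\Big|\le\frac{|S_n|}{\sqrt n}\sup_{|x|\le|x_n|}|2H_n(x)-1|.
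\]
By Proposition~\ref{pr:known}, $H_n(x)\to P(Z\le x)$ in probability for every $x$. As $x_n\to0$ in probability, so does the supremum. It is bounded by one and $S_n^2/n$ is uniformly integrable, so the right side tends to zero in $L_2$. Thus
\[
 \sqrt k\,(\hat B_n-\sigma_l)-\sqrt{\frac\pi{2k}}\sum_{i\le k}(|Z_i|-E|Z_i|)\to0\quad\text{in }L_2.
\]
Since $\frac\pi2\Var|Z|=\tau^2$, we obtain \eqref{eq:clt}, $k\Var\hat B_n\to\tau^2$ and $E\hat B_n=\sigma_l+o(k^{-1/2})$. This proves \eqref{eq:mse}. Consistency follows from $\sigma_l\to\sigma$.
\end{proof}

We now work under the assumptions of either part of Theorem~\ref{th:2}. In both cases $a\ge250$ and $(a-1)\delta/p>100$. Interpolation between $L_1$ and $L_p$ gives $\psi_s^{1/p'}\le C\phi_s^{\delta/(1+\delta)}$, so \eqref{eq:I} holds. Until the end of the proof of Theorem~\ref{th:2} we study $\sigma_n$, so that $n$ is the length of a single block. Put
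\[
 f_j(t)=Ee^{itS_j},\qquad m=\lceil n^{4/(a-1)}\rceil,\qquad q=400m,\qquad\Delta=n^{-1/25}.
\]
With $\bar p=\min(p,4)$, the conditions on $a$ imply
\begin{equation}\label{eq:par}
 m^{1-a}\le n^{-4},\qquad m\log n=o(n^{1/50}),\qquad m^{\bar p}\Delta^{\bar p-2}\to0.
\end{equation}

Let $\cL_j(K)$ be the class of complex random variables $A$ with $|A|\le1$ such that, for each integer $s\ge1$, the $L_1$-distance from $A$ to the $\F_{-\infty}^{j+s}$-measurable variables bounded by one is at most $Ks^{1-a}$. Define $\cR_j(K)$ in the same way with $\F_{j-s}^\infty$. Under products the constants $K$ add. Approximation and Lemma~\ref{le:cov} give, for $s\ge1$,
\begin{equation}\label{eq:cov}
 |E[AB]-EA\,EB|\le C(1+K)s^{1-a},\qquad A\in\cL_j(K),\ B\in\cR_{j+s}(K).
\end{equation}
A function of $X_i,\dots,X_j$ that is bounded by one and $L$-Lipschitz in each variable lies in $\cL_j(CL)\cap\cR_i(CL)$, with $C$ independent of $j-i$. Indeed, replacing $X_{j-r}$ by $X_{j-r}^{(s+r)}$ for all $r$ costs at most $L\sum_{r\ge0}\phi_{s+r}$, and the other inclusion is symmetric.

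For an integer $2\le r<p$ and indices with range $d=\max i_\nu-\min i_\nu\ge1$, we have
\begin{equation}\label{eq:cum}
 |\cum(X_{i_1},\dots,X_{i_r})|\le Cd^{-(a-1)(p-r)/p}.
\end{equation}
Indeed, the ordered indices have a gap of length at least $d/r$. Clipping the variables at $\pm y$, $y\ge1$, changes mixed moments of order at most $r$ by $O(y^{r-p})$. By \eqref{eq:cov}, the clipped moments factorize across the gap up to $O(y^rd^{1-a})$. Exact factorization would make the cumulant vanish, and $y=d^{(a-1)/p}$ gives \eqref{eq:cum}. In particular the series $\Gamma$, and in case (ii) also $\kappa_3$ and $\kappa_4$, converge absolutely.

\begin{proposition}\label{pr:G}
The group $G$ is discrete. For $t\in G$, the number $e^{i\lambda_t}$ is unique, $h_t$ is unique up to a constant factor, and $h_t\in\cL_0(C|t|)\cap\cR_0(C|t|)$.
\end{proposition}

\begin{proof}
The quotient of two solutions of \eqref{eq:eigen} is an eigenfunction of the mixing transformation $T$, and hence constant. This gives uniqueness. Iteration of \eqref{eq:eigen} yields
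\begin{equation}\label{eq:iter}
 h_t=e^{-ij\lambda_t}e^{itS_j}\,h_t\circ T^j,\qquad j\in\Z.
\end{equation}
On the right side, approximate $h_t$ in $L_1$ by a function of finitely many coordinates and let $j\to-\infty$ or $j\to\infty$. This proves the two inclusions.

By \eqref{eq:iter} and \eqref{eq:cov}, $\big||f_j(t)|-|Eh_t|^2\big|\le Cj^{1-a}$ for $j\ge1$ and $t\in G\cap[-1,1]$. Suppose that $t\to0$ through $G\setminus\{0\}$. Comparing a fixed $j$ with $[t^{-2}]$ and using the central limit theorem gives $1-e^{-\sigma^2/2}\le Cj^{1-a}$. This is false for large $j$.
\end{proof}

The next proposition treats small frequencies. Its telescoping expansion is of the type used by \citet{tikh}; see \citet{heinrich} for related recursions. For integers $2\le r<p$, let
\[
 k_r=\cum_r(S_q)+(n-q)\big(\cum_r(S_{q+1})-\cum_r(S_q)\big).
\]

\begin{proposition}\label{pr:low}
For fixed $K$ and large $n$, uniformly in $|t|\le\Delta$,
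\begin{equation}\label{eq:low1}
 f_n(t)=\exp\Big(\sum_{2\le r<p}\frac{k_r(it)^r}{r!}+O(n|tm|^p)\Big)+O(n^{-3}),
\end{equation}
and, for $n/2\le j\le n$, $A\in\cL_0(K)$ and $B\in\cR_j(K)$,
\begin{equation}\label{eq:low2}
 |E[Ae^{itS_j}B]|\le Ce^{-cnt^2}+Cn^{-3}.
\end{equation}
\end{proposition}

\begin{proof}
We first show that, for $A\in\cL_0(K)$ and $B\in\cR_q(K)$,
\begin{equation}\label{eq:swap}
 f_q(t)E[Ae^{itS_q}B]-E[Ae^{itS_q}]\,E[e^{itS_q}B]=O(n^{-4}).
\end{equation}
Let primes refer to an independent copy of $(Y_j)$. By Lemma~\ref{le:cov}, inequality \eqref{eq:cov} also holds for the pair of processes. Put
\[
 \zeta_r=\exp\big(it(S_{(r-1)m,rm}+S'_{(r-1)m,rm})\big)-1,\qquad 1\le r\le400.
\]
The left side of \eqref{eq:swap} equals $E[(A-A')B\prod_r(1+\zeta_r)]$, and
\[
 \prod_{r=1}^{400}(1+\zeta_r)=\sum_{r=1}^{400}\zeta_1\cdots\zeta_{r-1}\prod_{s>r}(1+\zeta_s)+\zeta_1\cdots\zeta_{400}.
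\]
Exchanging the two copies shows that $E[(A-A')\zeta_1\cdots\zeta_{r-1}]=0$. The $r$-th summand does not involve the $r$-th block, so by \eqref{eq:cov} it contributes $O(m^{1-a})$. The last product contributes at most
\[
 CE|\zeta_2\zeta_4\cdots\zeta_{400}|\le C(E|\zeta_1|)^{200}+Cm^{1-a}.
\]
As $E|\zeta_1|\le C\Delta m\le Cn^{-1/50}$, this proves \eqref{eq:swap}.

For $j=q,q+1$ we have $\|tS_j\|_p\le C|t|m\to0$. Hence $|f_j(t)|\ge1/2$ and, by Taylor's formula,
\[
 \log f_j(t)=\sum_{2\le r<p}\cum_r(S_j)\frac{(it)^r}{r!}+O(|tm|^p).
\]
Let $z=f_{q+1}(t)/f_q(t)$. Then $\log|z|=-\frac{t^2}2\sum_{|j|\le q}\gamma_j+O(|tm|^{\bar p})$, so $|z|\le e^{-\sigma^2t^2/4}$ by \eqref{eq:par}.

For $B\in\cR_0(K)$ put $b_j=E[e^{itS_{-j,0}}B]$. For $j\ge q$, apply \eqref{eq:swap} to the block $(-j,-j+q]$, with left factor $e^{itX_{-j}}$ and right factor $e^{itS_{-j+q,0}}B$. This gives $b_{j+1}=zb_j+O(n^{-4})$, and so
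\[
 b_j=z^{j-q}b_q+O(n^{-3}),\qquad q\le j\le n.
\]
The choice $B=1$ proves \eqref{eq:low1}. With a general left factor $A\in\cL_{-j}(K)$, \eqref{eq:swap} gives $|E[Ae^{itS_{-j,0}}B]|\le2|b_j|+Cn^{-4}$. By stationarity, this proves \eqref{eq:low2}.
\end{proof}

For the other frequencies we use the unitary operator $Vg=e^{i(tX_1-\lambda)}g\circ T$ on $L_2$, where $t,\lambda\in\R$. Write $\langle g,h\rangle=E[g\bar h]$, and let
\[
 e_j=V^j1=e^{i(tS_j-\lambda j)},\qquad N(M)=\max\Big(\sqrt M,\ \Big\|\sum_{j=1}^Me_j\Big\|_2\Big).
\]

\begin{proposition}\label{pr:scale}
For every $t_0>0$ and every integer $Q\ge2$ there is an $M_0$ such that
\[
 N(QM)^2\le4Q\,N(M)^2
\]
whenever $|t|\le t_0$, $\lambda\in\R$, $M\ge M_0$ and $M\dist(t,G)^5\ge1$.
\end{proposition}

\begin{proof}
Split $\sum_{j=1}^{QM}e_j$ into $Q$ consecutive sums of length $M$. Each has norm at most $N(M)$, and at most $3Q$ ordered pairs are equal or adjacent. So it suffices to show that every other pair has inner product of modulus at most $N(M)^2/Q$.

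Suppose this fails along a sequence of permitted parameters with $M_\nu\to\infty$. We may assume $t_\nu\to t_*$ and $\lambda_\nu\to\lambda_*$. Let $V_\nu$ and $V_*$ be the corresponding operators; we drop $\nu$ where convenient. After applying a power of $V$, we have intervals $I,J$ of length $M$, with $j_0=\max I\le-M/3$ and $j_1=\min J\ge M/3$, such that
\[
 \xi=\frac1{N(M)}\sum_Ie_j,\qquad\eta=\frac1{N(M)}\sum_Je_j
\]
satisfy $|\langle\xi,\eta\rangle|>1/Q$. Both have $L_2$-norm at most one. The variable $\bar e_{j_0}\xi$ is a function of $(X_i)_{i\in I}$, bounded by $\sqrt M$ and $t_0\sqrt M$-Lipschitz in each argument. The same holds for $\bar e_{j_1}\eta$ and $J$.

\emph{Step 1: truncation.} Let $K=4Q$ and $\Pi(w)=w/\max(K,|w|)$, and put $A_\nu=\Pi(\xi)$, $B_\nu=\Pi(\eta)$. Then
\[
 |\xi\bar\eta-K^2A_\nu\bar B_\nu|\le(|\xi|-K)_+|\eta|+|\xi|(|\eta|-K)_+ .
\]
By \eqref{eq:cov}, the expectation of each product on the right factorizes up to $O(M^{2-a})$. Since $E(|\xi|-K)_+\le1/K$, and likewise for $\eta$, we get
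\begin{equation}\label{eq:contra}
 \liminf_\nu|E[A_\nu\bar B_\nu]|\ge\frac1{2QK^2}.
\end{equation}
The map $\Pi$ is $1$-Lipschitz and commutes with rotations. Hence $V^jA_\nu=\Pi(V^j\xi)$ and
\begin{equation}\label{eq:inv}
 |V_\nu^jA_\nu-A_\nu|\le2j/\sqrt{M_\nu},\qquad|V_\nu^jB_\nu-B_\nu|\le2j/\sqrt{M_\nu}\qquad(j\ge1).
\end{equation}
As $|A_\nu|,|B_\nu|\le1$, it follows that $V_*^jA_\nu-A_\nu$ and $V_*^jB_\nu-B_\nu$ tend to zero in $L_2$ for fixed $j$.

Next, $A_\nu=e_{j_0}\Pi(\bar e_{j_0}\xi)$. The first factor is in $\cL_0(C)$. The second is in $\cL_{j_0}(C\sqrt M)$, and hence within $O(M^{3/2-a})$ in $L_1$ of an $\F_{-\infty}^0$-measurable variable bounded by one. Thus $A_\nu$ is within $o(1)$ of $\cL_0(C)$ in $L_1$. Similarly, $B_\nu$ is within $o(1)$ of $\cR_0(C)$.

Pass to a subsequence such that $A_\nu\to A$ and $A_\nu\bar B_\nu\to\Xi$ weakly in $L_2$.

\emph{Step 2: $A=0$.} We have $V_*A=A$, so $|A|\le1$ is constant by ergodicity. Suppose $A\ne0$. Then $t_*\in G$, so $u_\nu=t_\nu-t_*$ satisfies $M_\nu|u_\nu|^5\ge1$. Fix $x>0$ and let $L=[x/u_\nu^2]$. Then $L=o(\sqrt{M_\nu})$. By unitarity and \eqref{eq:inv},
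\[
 \langle A_\nu,A\rangle=\Big\langle A_\nu,\frac1L\sum_{j=1}^LV_\nu^jA\Big\rangle+o(1).
\]
Here $V_\nu^jA=e^{iu_\nu S_j-i(\lambda_\nu-\lambda_*)j}A$. The Cauchy--Schwarz inequality and the central limit theorem give
\[
 \|A\|_2^4\le\lim_\nu\frac2L\sum_{j=0}^{L-1}|f_j(u_\nu)|=\frac2x\int_0^xe^{-\sigma^2y/2}\,dy.
\]
Letting $x\to\infty$ contradicts $A\ne0$.

\emph{Step 3: $\Xi=0$.} Let $\Theta=\bar B_\nu B_{\nu'}$. Since $\Theta\circ T^j=\overline{V_*^jB_\nu}\,V_*^jB_{\nu'}$, we have $\|\Theta\circ T^j-\Theta\|_2\to0$ for fixed $j$ as $\nu,\nu'\to\infty$. By \eqref{eq:cov} and the approximations in Step 1,
\begin{align*}
 |\langle A_\nu\bar B_\nu,A_{\nu'}\bar B_{\nu'}\rangle|
 &=|E[A_\nu\bar A_{\nu'}\,\Theta\circ T^j]|+o(1)\\
 &\le|\langle A_\nu,A_{\nu'}\rangle|+Cj^{1-a}+o(1).
\end{align*}
Let $\nu'\to\infty$, then $\nu\to\infty$, then $j\to\infty$. By Step 2 we obtain $\|\Xi\|_2^2=0$. But $E\Xi\ne0$ by \eqref{eq:contra}, a contradiction.
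\end{proof}

We convert this into a bound for $f_n$ by averaging over shifts, in the manner of van der Corput.

\begin{proposition}\label{pr:high}
For fixed $t_0$, let $\mathcal T=\{|t|\le t_0:\dist(t,G)\ge\Delta\}$. Then
\begin{equation}\label{eq:high}
 \int_{\mathcal T}|f_n(t)|\,dt=O(n^{-0.62}).
\end{equation}
For fixed $t\in G$ we have $\int_{-\Delta}^\Delta|f_n(t+u)|\,du=O(n^{-1/2})$ and
\begin{equation}\label{eq:peak}
 \int_{-\Delta}^\Delta f_n(t+u)\,du=\frac{\sqrt{2\pi}}{\sigma\sqrt n}\,e^{in\lambda_t}|Eh_t|^2+o(n^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Take $Q=4^{100}$ and $M_1=\lceil n^{1/5}\rceil$, and choose $r$ with $M=Q^rM_1\in(n/Q,n]$. Then $4^r\le n^{0.01}$. For $t\in\mathcal T$ and large $n$, iteration of Proposition~\ref{pr:scale} gives $N(M)^2\le(4Q)^rM_1^2\le2n^{0.21}M$ for all $\lambda$. Thus the trigonometric polynomial
\[
 \frac1M\Big\|\sum_{j=1}^Me_j\Big\|_2^2=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)f_j(t)e^{-ij\lambda}
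\]
lies between $0$ and $2n^{0.21}$, and its mean over $\lambda$ is one. With $H=[M/2]$, Parseval's identity yields $\sum_{|j|<H}|f_j(t)|^2\le8n^{0.21}$.

Define
\[
 W(t)=\frac1H\sum_{j=0}^{H-1}e^{itS_{j,j+n}},
\]
so that $EW(t)=f_n(t)$. For $0\le j<H$ we have $S_{j,j+n}-S_n=S_{n,n+j}-S_j$, and the last two sums are at distance at least $n/2$. By stationarity and \eqref{eq:cov},
\[
 E|W(t)|^2\le\frac1H\sum_{|j|<H}|f_j(t)|^2+Cn^{1-a}\le Cn^{-0.79},\qquad t\in\mathcal T.
\]
For $s,t\in\mathcal T$, the product $W(t)\overline{W(s)}$ is an average of terms $Ae^{i(t-s)S_{H,n}}B$ with $A\in\cL_H(C)$ and $B\in\cR_n(C)$. By \eqref{eq:low2}, its expectation is $O(n^{-3})$ if $n^{-0.49}\le|t-s|\le\Delta$.

Let $J$ be the intersection of $\mathcal T$ with an interval of length $\Delta$, and choose $\omega(t)$ of modulus one with $\omega f_n=|f_n|$. Then
\begin{align*}
 \Big(\int_J|f_n|\Big)^2\le E\Big|\int_J\omega W\Big|^2
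 &\le\int_J\int_J\big|E[W(t)\overline{W(s)}]\big|\,ds\,dt\\
 &\le C\Delta\,n^{-0.49}n^{-0.79}+Cn^{-3}\le Cn^{-1.32}.
\end{align*}
Summing over $O(n^{0.04})$ such sets proves \eqref{eq:high}.

For $t\in G$, \eqref{eq:iter} gives $f_n(t+u)=e^{in\lambda_t}E[h_te^{iuS_n}\,\bar h_t\circ T^n]$. By Proposition~\ref{pr:G} and \eqref{eq:low2}, this has modulus at most $Ce^{-cnu^2}+Cn^{-3}$ for $|u|\le\Delta$. For $u=y/\sqrt n$ with $y$ fixed, replace $S_n$ by $S_{m,n-m}$ at a cost $O(m/\sqrt n)$. Two applications of \eqref{eq:cov} and the central limit theorem show that the expectation tends to $|Eh_t|^2e^{-\sigma^2y^2/2}$. Dominated convergence gives \eqref{eq:peak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
As in \citet{vonbahr}, we start from the identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$. For every $v>0$ it gives
\begin{equation}\label{eq:fourier}
 \sigma_n=\sqrt{\frac vn}-\sqrt{\frac2{\pi n}}\int_0^\infty\frac{\re f_n(t)-e^{-vt^2/2}}{t^2}\,dt.
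\end{equation}
By stationarity, $k_r$ is the sum of $(n-d)\cum(X_0,X_{i_2},\dots,X_{i_r})$ over all tuples $(0,i_2,\dots,i_r)$ with range $d\le q$. We take $v=k_2$. By \eqref{eq:cum} and \eqref{eq:par},
\[
 v=n\sigma^2-\Gamma+O(mn^{1-4\delta/p}).
\]
So $\sqrt{v/n}=\sigma+O(mn^{-\delta/2})$ in case (i). In case (ii),
\begin{equation}\label{eq:v}
 \sqrt{v/n}=\sigma-\frac\Gamma{2\sigma n}+o(n^{-1}),\qquad k_3/n\to\kappa_3,\qquad k_4/n\to\kappa_4.
\end{equation}
Let $I_1$ and $I_2$ be the parts of the integral in \eqref{eq:fourier} over $(0,\Delta)$ and $(\Delta,\infty)$.

\emph{The integral $I_1$.} The integrand is $O(n)$, so the range $t\le n^{-2}$ contributes $O(n^{-1})$. The range $v^{-1/2}\log n\le t\le\Delta$ contributes $O(n^{-1})$ by \eqref{eq:low2}. In between we use \eqref{eq:low1}, whose additive error also contributes $O(n^{-1})$. With $t=u/\sqrt v$ we obtain
\[
 I_1=\sqrt v\int_{\sqrt v/n^2}^{\log n}e^{-u^2/2}\,\frac{\re e^{w}-1}{u^2}\,du+O(n^{-1}),
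\]
where
\[
 w=\sum_{3\le r<p}\frac{k_r(iu)^r}{r!\,v^{r/2}}+O(m^pn^{-\delta/2}u^p)
\]
tends to zero uniformly on the range of integration.

In case (i), the sum is empty or consists of one purely imaginary term of size $O(m^3n^{-1/2}u^3)$. Hence $\re e^w-1=O(m^6n^{-\delta/2}(u^2+u^6))$ and $I_1=O(m^6n^{(1-\delta)/2})$.

In case (ii), $4p/(a-1)<(\delta-2)/2$, so $m^pn^{-\delta/2}=o(n^{-1})$. Expanding $e^w$ to second order and using \eqref{eq:v}, we find
\[
 \re e^w-1=\frac1n\Big(\frac{\kappa_4u^4}{24\sigma^4}-\frac{\kappa_3^2u^6}{72\sigma^6}\Big)+o(n^{-1})(u^2+u^{16}).
\]
The integrals of $u^2e^{-u^2/2}$ and $u^4e^{-u^2/2}$ over $(0,\infty)$ are $\sqrt{\pi/2}$ and $3\sqrt{\pi/2}$. Therefore
\begin{equation}\label{eq:I1}
 I_1=\sqrt{\frac\pi{2n}}\Big(\frac{\kappa_4}{24\sigma^3}-\frac{\kappa_3^2}{24\sigma^5}\Big)+o(n^{-1/2}).
\end{equation}

\emph{The integral $I_2$.} The Gaussian term contributes $o(n^{-1})$. Proposition~\ref{pr:high} gives $\int_{-1}^1|f_n|=O(n^{-1/2})$. By Lemma~\ref{le:esseen}, summed over unit intervals, $E(1+S_n^2)^{-1}\le Cn^{-1/2}$.

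Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Two integrations by parts show that $g(x)=\int_0^\infty(1-\chi(t))t^{-2}\cos(tx)\,dt$ satisfies $|g(x)|\le C/(1+x^2)$. Hence, for $t_0\ge1$,
\[
 \Big|\int_0^\infty\frac{1-\chi(t/t_0)}{t^2}\re f_n(t)\,dt\Big|=\frac{|Eg(t_0S_n)|}{t_0}\le\frac C{t_0\sqrt n},
\]
with $C$ independent of $t_0$. It remains to integrate $\chi(t/t_0)t^{-2}\re f_n(t)$ over $t>\Delta$. By \eqref{eq:high}, the set $\mathcal T$ contributes $O(\Delta^{-2}n^{-0.62})=O(n^{-0.54})$. The rest comes from the $\Delta$-neighbourhoods of finitely many positive points of $G$. On each of them the weight $\chi(t/t_0)t^{-2}$ is constant up to $o(1)$, and \eqref{eq:peak} applies. Letting first $n\to\infty$ and then $t_0\to\infty$, we get
\begin{equation}\label{eq:I2}
 I_2=\frac{\sqrt{2\pi}}{\sigma\sqrt n}\sum_{t\in G,\,t>0}\frac{|Eh_t|^2\cos(n\lambda_t)}{t^2}+o(n^{-1/2}).
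\end{equation}
The series converges uniformly in $n$ because $G$ is a discrete subgroup of $\R$.

In case (i), \eqref{eq:fourier} now gives $\sigma_n-\sigma=O(m^6n^{-\delta/2})$, and $24/(a-1)\le25/a$. In case (ii), substituting \eqref{eq:v}, \eqref{eq:I1} and \eqref{eq:I2} into \eqref{eq:fourier} gives $\sigma_n=\sigma+\beta_n/n+o(1/n)$. Since $(\beta_l)$ is bounded, \eqref{eq:exact} follows from \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
The variables $U_j=F(X_j)$ are uniform on $(0,1)$ and have $L_1$-approximation coefficients $O(\phi_s)$. Theorems~\ref{th:1} and~\ref{th:2}(ii) apply to them with $\delta=3$ and $a=250$. Since $\sqrt{l/n}\ge n^{-0.48}$, it suffices to prove $\|\hat D_n-D_n\|_2=o(n^{-0.48})$.

Let $\varrho(x)=\frac12-(x-[x])$. Almost surely,
\[
 1_{\{X_i\le X_j\}}=1_{\{U_i\le U_j\}}=\tfrac12+U_j-U_i+\varrho(U_j-U_i).
\]
So $\hat F_n(X_j)$ equals $U_j+n^{-1}\sum_{i\le n}\varrho(U_j-U_i)$, up to a term that does not depend on $j$ and disappears on centering. For an interval $I\subset I_0=\{1,\dots,n\}$, put
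\[
 R_I=\frac1n\sum_{j\in I}\sum_{i\le n}\varrho(U_j-U_i),\qquad\Sigma_I(h)=\sum_{j\in I}e^{2\pi ihU_j}.
\]

Let $m=\lceil n^{4/249}\rceil$ and let $1\le h\le n$ be an integer. Consider the part of $\Sigma_I(h)$ over one residue class modulo $m$, with $L$ terms, and expand its fourth absolute moment. If the smallest or largest of the four indices occurs only once, the term is $O(nm^{1-a})=O(n^{-3})$, by \eqref{eq:cov} and $Ee^{2\pi ihU_0}=0$. There are $O(L^2)$ other terms. So this part has $L_4$-norm $O(\sqrt L)$, and summing over the classes gives $\|\Sigma_I(h)\|_4\le C\sqrt{m|I|}$.

Lemma~\ref{le:et} with $H=n$, applied to the points $U_j-U_i$, now yields
\[
 \|R_I\|_2\le\frac Cn\Big(|I|+\sum_{h=1}^n\frac{\|\Sigma_I(h)\|_4\|\Sigma_{I_0}(h)\|_4}h\Big)\le Cm\log n\,\sqrt{|I|/n}.
\]
The centered sums over a block $I$ in $\hat D_n$ and $D_n$ differ by $R_I-(l/n)R_{I_0}$. Consequently $\|\hat D_n-D_n\|_2\le Cmn^{-1/2}\log n=o(n^{-0.48})$.
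\end{proof}

\section{Auxiliary results}

The following published results were used above.

\begin{lemma}\label{le:il}{\rm\citep[Theorem 18.6.2]{il}}
If $EX_0=0$, $E|X_0|^{2+\delta}<\infty$ and \eqref{eq:I} holds, then the series $\sigma^2$ converges and $ES_n^2/n\to\sigma^2$. If $\sigma>0$, then $S_n/\sqrt n\claw N(0,\sigma^2)$.
\end{lemma}

\begin{lemma}\label{le:cov}{\rm\citep[Vol.~1]{bradley}}
Let $2<p\le\infty$. If the complex variables $\xi$ and $\eta$ are measurable with respect to $\F_{-\infty}^j$ and $\F_{j+s}^\infty$, respectively, then
\[
 |E\xi\eta-E\xi\,E\eta|\le C\alpha_s^{1-2/p}\|\xi\|_p\|\eta\|_p
\]
with an absolute constant $C$. The process formed by two independent copies of $(Y_j)$ has mixing coefficients at most $2\alpha_s$.
\end{lemma}

\begin{lemma}\label{le:rio}{\rm\citep[a special case of the theorem for triangular arrays in][]{rio}}
For each $n$, let $(\xi_{n,i})_i$ be stationary and centered. Assume that the variables are uniformly bounded and that the strong mixing coefficients of all rows are bounded by one summable sequence. If $k_n\to\infty$ and $k_n^{-1}\Var\sum_{i=1}^{k_n}\xi_{n,i}\to v>0$, then $k_n^{-1/2}\sum_{i=1}^{k_n}\xi_{n,i}\claw N(0,v)$.
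\end{lemma}

\begin{lemma}\label{le:esseen}{\rm\citep{esseen}}
There is an absolute constant $C$ such that every real random variable $\xi$ satisfies
\[
 \sup_xP(x\le\xi\le x+1)\le C\int_{-1}^1|Ee^{it\xi}|\,dt.
\]
\end{lemma}

\begin{lemma}\label{le:et}{\rm\citep[the Koksma and Erd\H os--Tur\'an inequalities;][Chapter 2]{kn}}
Let $\varrho(x)=\frac12-(x-[x])$. For all real $x_1,\dots,x_L$ and integers $H\ge1$,
\[
 \Big|\sum_{j=1}^L\varrho(x_j)\Big|\le C\Big(\frac LH+\sum_{h=1}^H\frac1h\Big|\sum_{j=1}^Le^{2\pi ihx_j}\Big|\Big)
\]
with an absolute constant $C$.
\end{lemma}

\end{document}
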